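# Degree-free choices of coordinates for sound sums of squares certificates on polar varieties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V\subset\mathbb C^n$ be a smooth equidimensional variety of dimension $d\ge2$ defined over $\mathbb R$, and let $f$ be a real polynomial. Greuet, Guo, Safey El Din and Zhi certify lower bounds for $f$ on $V\cap\mathbb R^n$ by sums of squares modulo polar ideals written in generic coordinates. In special coordinates the same identities can certify a false bound. We call coordinates *sound* when this does not happen, and we show that soundness can be secured independently of the degrees of $V$ and $f$.

Unitriangular coordinates whose $m\le\binom n2$ relevant coefficients are drawn from a set of size $s\ge3$ are sound with probability at least $(1-2/s)^m$. Thus some choice of coefficients in $\{-1,0,1\}$ is always sound, and $O(\log(n/\varepsilon))$ bits per coefficient give failure probability at most $\varepsilon$.

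We construct a list of fewer than $2^{n+1}$ coordinate systems, depending only on $n$ and $d$, that contains a sound one for every input. For surfaces and $n\ge3$, the shortest such list has exactly $2n-1$ members. For unconstrained problems with real coefficients it has more than $\lfloor n/4\rfloor^2$. For a single step of the construction, with $n\ge3$, forms in general position and $f$ not assumed bounded below, finding the optimal number of linear forms is equivalent to McMullen's problem. In contrast, for $n\ge5$ no finite list guarantees the *existence* of certificates.

*Key words:* Global constrained optimization, sums of squares, polar varieties, derandomization, McMullen's problem

## 1. Introduction

*Motivation and problem statement.* We want to prove lower bounds on
$$f^\star=\inf_{x\in V\cap\mathbb R^n}f(x),$$
where $V$ is smooth and the infimum need not be attained. Greuet et al. (2012) apply a matrix $\mathbf A$, replace $V$ by linear sections of polar varieties, and represent $f-a$ by sums of squares on each section. For $\mathbf A$ in a Zariski-open set depending on the input, these identities exist when $a<f^\star$ (*completeness*) and imply $a\le f^\star$ (*soundness*).

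If completeness fails, no certificate is found. If soundness fails, correct identities support a false inequality. For instance, with $\mathbf A$ the identity matrix, they certify
$$(X_1-1)^2+(X_2X_3-1)^2+X_3^2\ \ge\ 1\quad\text{on }\mathbb R^3,$$
although the infimum is $0$ (Example 4.1).

We ask how much genericity soundness requires. In particular, can the coordinates be chosen before anything is known about the input, even its degree?

*Prior works.* The certificates of Guo et al. (2010) and Greuet et al. (2012) combine a representation theorem of Schweighofer (2006) with the sampling theorem of Safey El Din and Schost (2003). The latter rests on the Noether position of generic polar varieties, as does the exact algorithm of Greuet and Safey El Din (2014). Smaller algebraic families of admissible projections are studied by Bank et al. (2010). Hà and Phạm (2009) use a distance function instead of linear forms. Its properness makes soundness automatic, at the price of larger minors.

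The best quantitative analysis we know is that of Elliott et al. (2023), who bound the degree of the set of bad matrices and apply the DeMillo–Lipton–Schwartz–Zippel lemma. For smooth complete intersections given by equations of degree at most $D$, they draw the entries of $\mathbf A$ from a set of size
$$\lceil 20\,\varepsilon^{-1}n^3(2D)^{5n}\rceil .$$
Elliott et al. (2025) use the same set, and Berthomieu et al. (2026) follow the same method. These analyses also yield finite, regular polar systems, which symbolic solvers need.

Soundness only needs the polar systems to contain suitable real points. We show that the linear forms for which this fails lie, up to sign, on the boundary of a *convex cone*. Convexity then replaces the degree bound, and a set of size $\lceil n^2/\varepsilon\rceil$ suffices. To our knowledge, no degree-free statement of this kind was available for linear projections.

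*Basic definitions, assumptions and notations.* Let $2\le d\le n$. An *instance of type $(n,d)$* consists of $f\in\mathbb R[X_1,\dots,X_n]$ and a family $\mathbf F=(f_1,\dots,f_p)$ in the same ring satisfying:

**R**: $\langle\mathbf F\rangle$ is radical and equidimensional of dimension $d$, its zero set $V$ is smooth, and $V_{\mathbb R}=V\cap\mathbb R^n$ is not empty.

The unconstrained case is $p=0$, $d=n$. We allow $f^\star=-\infty$, since boundedness is part of what a certificate claims. Irrational coefficients are used only for Theorem 1.5(b). All other counterexamples can be taken rational when the given matrices or forms are.

**Notations 1.1.** For $\mathbf A\in GL_n(\mathbb R)$ put $g^{\mathbf A}=g(\mathbf{AX})$. For $0\le i\le d$, the family $\mathsf M_i^{\mathbf A}$ consists of

- the polynomials $\mathbf F^{\mathbf A}$ and the variables $X_1,\dots,X_{i-1}$;
- if $i<d$, the minors of size $n-d+1$ of the Jacobian matrix of $(\mathbf F^{\mathbf A},f^{\mathbf A})$ with respect to $X_{i+1},\dots,X_n$.

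We read the real solutions in the original coordinates:
$$P_i^{\mathbf A}=\mathbf A\big(V(\mathsf M_i^{\mathbf A})\cap\mathbb R^n\big),\qquad P^{\mathbf A}=\bigcup_{i=0}^dP_i^{\mathbf A},\qquad \mu(\mathbf A)=\inf_{P^{\mathbf A}}f\ \ge f^\star .$$
The new coordinate functions are the rows $\ell_1,\dots,\ell_n$ of $\mathbf A^{-1}$. We put $L_i=\{\ell_1=\dots=\ell_i=0\}\subset\mathbb R^n$ and $L_0=L_{-1}=\mathbb R^n$. A *fibre* is a non-empty set $\{x\in V_{\mathbb R}\mid f(x)=t\}$.

Property $\mathsf{SOS}(\mathbf A,a,B)$ means that there are sums of squares $S_i,T_i$ with
$$f^{\mathbf A}-a=S_i+T_i\,(B-f^{\mathbf A})\mod\langle\mathsf M_i^{\mathbf A}\rangle\qquad(0\le i\le d).\tag{1}$$
For a rational instance and $B\in f(V_{\mathbb R})$, (Greuet et al., 2012, Theorem 1.2) provides a non-empty Zariski-open set $\mathscr O\subset GL_n(\mathbb C)$ such that, for rational $\mathbf A\in\mathscr O$,
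$$a<f^\star\ \Longrightarrow\ \mathsf{SOS}(\mathbf A,a,B)\ \Longrightarrow\ a\le f^\star.\tag{2}$$

**Definition 1.2.** A matrix $\mathbf A$ is *sound* for an instance if $\mathsf{SOS}(\mathbf A,a,B)$ implies $a\le f^\star$ for all $a\in\mathbb R$ and $B\in f(V_{\mathbb R})$. A finite list of matrices is *$(n,d)$-universal* if it contains a sound matrix for every instance of type $(n,d)$. The least length of such a list is denoted by $\mathsf N(n,d)$.

*Statement of the main results.* Let $\mathcal S\subset\mathbb R$ have $s\ge2$ elements. Let $\mathcal U_{\mathcal S}$ be the set of matrices $\mathbf A$ whose coordinate functions are
$$\ell_i=x_i+\sum_{j>i}u_{ij}x_j,\quad u_{ij}\in\mathcal S\quad(i<d),\qquad\qquad \ell_i=x_i\quad(i\ge d).$$
It has $s^m$ elements, where $m=\sum_{i=1}^{d-1}(n-i)\le\binom n2$.

**Theorem 1.3.** For every instance of type $(n,d)$, at least $(s-2)^m$ matrices of $\mathcal U_{\mathcal S}$ are sound. In particular:

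(a) the list $\mathcal U_{\{-1,0,1\}}$ is $(n,d)$-universal;

(b) a uniformly random element of $\mathcal U_{\mathcal S}$ is unsound with probability at most $2m/s<n^2/s$.

The theorem follows from a geometric statement.

**Proposition 1.4.** For every instance of type $(n,d)$:

(1) a matrix $\mathbf A$ is sound if and only if $\mu(\mathbf A)=f^\star$;

(2) each connected component of each fibre meets $P^{\mathbf A}$ for at least $(s-2)^m$ matrices $\mathbf A\in\mathcal U_{\mathcal S}$.

*Proof of Theorem 1.3.* Given finitely many unsound matrices, assertion (1) provides a value $t\in f(V_{\mathbb R})$ below all their numbers $\mu(\mathbf A)$. Therefore
$$\text{for any finite set of unsound matrices, some fibre misses all their sets }P^{\mathbf A}.\tag{3}$$
Apply this to the unsound elements of $\mathcal U_{\mathcal S}$. By assertion (2), the resulting fibre meets $P^{\mathbf A}$ for at least $(s-2)^m$ matrices, and these must be sound. Statement (a) is the case $s=3$, and (b) follows from $(1-2/s)^m\ge1-2m/s$. □

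Much shorter universal lists exist. A family of linear forms has the *complement property* if there are no non-zero vectors $u,v\in\mathbb R^n$ such that each form vanishes at $u$ or at $v$. This is the condition that governs real phase retrieval (Balan et al., 2006).

**Theorem 1.5.** Let $2\le d\le n$.

(a) There are $(n,d)$-universal lists of rational matrices of length at most $\sum_{k=1}^d\binom{n+1}k<2^{n+1}$, and of length at most $(5n/2)^{d-1}$.

(b) For every integer $r$ with $1\le r\le(d-1)/2$, we have $\mathsf N(n,d)>r(\lfloor n/2\rfloor-r)$. In particular $\mathsf N(n,n)>\lfloor n/4\rfloor^2$.

(c) For $n\ge3$, a list is $(n,2)$-universal if and only if its forms $\ell_1$ have the complement property. Hence $\mathsf N(n,2)=2n-1$.

Statements (b) and (c) remain true if only instances with $f\ge0$ are considered.

For $d\ge3$ we do not determine the order of growth of $\mathsf N(n,d)$. We can, however, identify the cost of the step that the construction iterates. Call a family of non-zero linear forms $\lambda_1,\dots,\lambda_N$ on $\mathbb R^n$ *reducing* if, for every instance of every type $(n,d)$,
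$$f^\star=\min_j\ \inf\{f(x)\mid x\in V_{\mathbb R},\ \ \lambda_j(x)=0\ \text{ or }\ d_xf,\lambda_j\text{ are dependent on }T_xV\}.$$
The family is *in general position* if $N\ge n$ and any $n$ of its members are independent. Its *chambers* are the connected components of $\{\lambda_1\cdots\lambda_N\ne0\}$.

McMullen's problem asks for the largest integer $\nu(k)$ such that any $\nu(k)$ points in general position in $\mathbb R^k$ can be sent to the vertices of a convex polytope by a projective transformation. For $k\ge2$,
$$2k+1\le\nu(k)<2k+\lceil(k+1)/2\rceil\tag{4}$$
by Larman (1972) and Ramírez Alfonsín (2001). The lower bound is conjectured to be exact. This is known for $k=2,3$ (Larman, 1972) and $k=4$ (Forge et al., 2001).

**Theorem 1.6.** Let $n\ge3$.

(a) A family of $N$ forms in general position is reducing if and only if none of its chambers has $N$ facets.

(b) The least size of a reducing family in general position is $\nu(n-1)+1$.

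(c) Every reducing family has at least $2n$ members.

Thus the smallest reducing families have $6$, $8$ and $10$ members for $n=3,4,5$. The counterexample used for (a) has $f^\star=-\infty$, and we do not claim Theorem 1.6 under a promise that $f$ is bounded below.

*Computational aspects of the contribution.* Theorem 1.3 uses three values for its deterministic statement, and $O(\log(n/\varepsilon))$ bits per coefficient $u_{ij}$ for failure probability $\varepsilon$. Both are optimal for $\mathcal U_{\mathcal S}$, the second up to a constant factor.

**Proposition 1.7.** (a) If $s=2$, there is an instance of type $(n,d)$ for which no element of $\mathcal U_{\mathcal S}$ is sound.

(b) If $n\ge2d$, there is an instance of type $(n,d)$ with $f\ge0$ for which the proportion of sound elements is at most $(1-1/s)^{d-1}$. Failure probability $\varepsilon\le1/2$ then requires $s\ge(d-1)/(2\varepsilon)$.

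Universal lists turn the identities (1) into proofs that can be checked with no genericity test.

**Corollary 1.8.** Let $\mathcal A$ be a rational $(n,d)$-universal list. Consider a rational instance of type $(n,d)$ and $B\in f(V_{\mathbb R})$.

(a) For *every* $\mathbf G\in GL_n(\mathbb Q)$, if $\mathsf{SOS}(\mathbf{GA},a,B)$ holds for all $\mathbf A\in\mathcal A$, then $a\le f^\star$.

(b) For rational $\mathbf G$ in a non-empty Zariski-open set, these properties hold whenever $a<f^\star$.

The genericity in (b) cannot be removed.

**Proposition 1.9.** Let $n\ge5$. For every finite list $\mathcal A$ there is an instance of type $(n,2)$ with $f^\star=0$ such that $\mathsf{SOS}(\mathbf A,a,B)$ fails for all $\mathbf A\in\mathcal A$, $a\in\mathbb R$ and $B\in f(V_{\mathbb R})$.

*Structure of the paper.* Proposition 1.4 is proved in Section 2, and Theorems 1.5 and 1.6 in Section 3. Section 4 contains the remaining proofs and two examples.

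## 2. Proof of Proposition 1.4

### 2.1. Auxiliary results on polar varieties

By **R**, the set $V_{\mathbb R}$ is a manifold of dimension $d$. Its tangent space $T_xV$ is the kernel of the Jacobian matrix of $\mathbf F$.

**Lemma 2.1.** For $0\le i\le d$,
$$P_i^{\mathbf A}=\{x\in V_{\mathbb R}\cap L_{i-1}\mid d_xf,\ell_1,\dots,\ell_i\text{ are dependent on }T_xV\}.$$

*Proof.* For $i<d$, the minors vanish exactly when the forms $d_xf_1,\dots,d_xf_p,d_xf,\ell_1,\dots,\ell_i$ have rank at most $n-d+i$. The first $p$ have rank $n-d$ and common kernel $T_xV$. So the condition says that the last $i+1$ have rank at most $i$ on $T_xV$. For $i=d$, dependence is automatic. □

**Lemma 2.2.** Let $Y$ be a fibre. Then $Y\cap L_{d-1}\subset P_d^{\mathbf A}$. For $1\le i<d$, every local extremum of $\ell_i$ on $Y\cap L_{i-1}$ lies in $P_i^{\mathbf A}$.

*Proof.* The first claim is clear. Let $x\in Y\cap L_{i-1}$ lie outside $P_i^{\mathbf A}$. By Lemma 2.1, the map $(f,\ell_1,\dots,\ell_i):V_{\mathbb R}\to\mathbb R^{i+1}$ is a submersion at $x$. On each neighbourhood of $x$ it therefore takes both values $(f(x),0,\dots,0,\ell_i(x)\pm\delta)$ for small $\delta>0$. Thus $x$ is not a local extremum. □

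No transversality between $Y$ and $L_{i-1}$ is needed here.

### 2.2. Convexity lemmas and proof of Proposition 1.4

For a convex cone $\Gamma$, write $\pm\partial\Gamma$ for the union of the boundaries of $\Gamma$ and $-\Gamma$.

**Lemma 2.3.** Let $C\subset\mathbb R^k$ be non-empty, closed and connected. Let $\Gamma$ be the convex cone of linear forms that are non-negative on $C$. Every linear form $\ell\notin\pm\partial\Gamma$ has a zero or an extremum on $C$.

*Proof.* If $\ell$ has no zero on $C$, it has constant sign, say $\ell\in\Gamma$. Then $\ell$ is interior to $\Gamma$, so $\ell\pm\delta x_j\in\Gamma$ for some $\delta>0$ and all $j$. Hence $\ell\ge\delta\|x\|_\infty$ on the closed set $C$, and $\ell$ attains its minimum there. □

On a grid, $\pm\partial\Gamma$ obeys the same bound as the zero set of a polynomial of degree two in each variable.

**Lemma 2.4.** For every convex cone $\Gamma\subset\mathbb R^{k+1}$, at least $(s-2)^k$ points of $\{1\}\times\mathcal S^k$ lie outside $\pm\partial\Gamma$.

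*Proof.* For $k=0$ the boundary is contained in $\{0\}$. Let $k\ge1$, and let $\Gamma'$ be the image of $\Gamma$ under deletion of the last coordinate. Let $b\in\{1\}\times\mathcal S^{k-1}$ lie outside $\pm\partial\Gamma'$. By induction, it suffices to show that $(b,t)\in\pm\partial\Gamma$ for at most two real numbers $t$.

Suppose that $w_j=\epsilon_j(b,t_j)\in\partial\Gamma$ for three distinct numbers $t_j$ and signs $\epsilon_j$. These vectors are pairwise independent and lie in the plane $\Pi=\mathbb Rb\times\mathbb R$. So they satisfy a relation $c_1w_1+c_2w_2+c_3w_3=0$ with all $c_j\ne0$. Two coefficients have the same sign, say $c_1$ and $c_2$.

Choose a non-zero linear form $\varphi$ that is non-negative on $\overline\Gamma$ and vanishes at $w_3$. The relation forces $\varphi(w_1)=\varphi(w_2)=0$, so $\varphi$ vanishes on $\Pi$. In particular, $\varphi$ does not involve the last coordinate. It is thus a non-zero form, non-negative on $\Gamma'$, that vanishes at $\epsilon_3b\in\overline{\Gamma'}$. Hence $\epsilon_3b\in\partial\Gamma'$, a contradiction. □

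*Proof of assertion (1).* Suppose that $\mu(\mathbf A)=f^\star$ and that the identities (1) hold with $B\in f(V_{\mathbb R})$. Then $f\ge a$ on $P^{\mathbf A}\cap\{f\le B\}$. If $B>f^\star$, the infimum of $f$ on this set is $f^\star$. If $B=f^\star$, there is a minimizer, and it lies in $P_0^{\mathbf A}$. In both cases $a\le f^\star$.

Suppose now that $\mu(\mathbf A)>f^\star$. Since minimizers lie in $P_0^{\mathbf A}$, the infimum is not attained. So there is $a\in f(V_{\mathbb R})$ with $f^\star<a<\mu(\mathbf A)$. The system $\mathsf M_i^{\mathbf A}=0$, $a-f^{\mathbf A}\ge0$ has no real solution. By the Positivstellensatz (Bochnak et al., 1998, Theorem 4.4.2), there are sums of squares $\sigma_i,\tau_i$ with $\sigma_i(f^{\mathbf A}-a)=1+\tau_i$ modulo $\langle\mathsf M_i^{\mathbf A}\rangle$. Multiplying by $f^{\mathbf A}-a$ gives
$$f^{\mathbf A}-a=\sigma_i\,(f^{\mathbf A}-a)^2+\tau_i\,(a-f^{\mathbf A})\mod\langle\mathsf M_i^{\mathbf A}\rangle .$$
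Thus $\mathsf{SOS}(\mathbf A,a,a)$ holds, and $\mathbf A$ is unsound. □

*Proof of assertion (2).* Let $C$ be a connected component of a fibre $Y$. We prove the following by descending induction on $i=d,\dots,1$:

> If $\ell_1,\dots,\ell_{i-1}$ are fixed and $C\cap L_{i-1}\ne\emptyset$, then at least $\prod_{j=i}^{d-1}(s-2)^{n-j}$ choices of $\ell_i,\dots,\ell_{d-1}$ give $C\cap P^{\mathbf A}\neq\emptyset$.

The case $i=1$ is the assertion. The case $i=d$ follows from Lemma 2.2.

Let $i<d$, and let $C'$ be a connected component of $C\cap L_{i-1}$. Semi-algebraic sets have finitely many components, so $C'$ is closed and open in $Y\cap L_{i-1}$. By triangularity, $x_i,\dots,x_n$ are coordinates on $L_{i-1}$. In these coordinates $\ell_i$ ranges over $\{1\}\times\mathcal S^{n-i}$.

By Lemmas 2.3 and 2.4, at least $(s-2)^{n-i}$ choices of $\ell_i$ have a zero or an extremum on $C'$. If there is a zero, then $C\cap L_i\neq\emptyset$ and the induction hypothesis applies. If there is an extremum, Lemma 2.2 shows that every choice of the remaining forms works. □

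## 3. Universal lists and reducing families

### 3.1. Proof of Theorem 1.5(c)

*Sufficiency.* Suppose that all matrices of a non-empty list are unsound for some instance with $d=2$. By (3), some fibre $Y$ misses all their sets $P^{\mathbf A}$. By Lemma 2.1, $Y$ is a smooth curve, closed in $\mathbb R^n$, on which none of the forms $\ell_1$ has a zero or a critical point.

A component of $Y$ is therefore not compact. It is the image of a proper embedding $\gamma:\mathbb R\to\mathbb R^n$. Let $u$ and $v$ be limit points of $\gamma/\|\gamma\|$ at $+\infty$ and at $-\infty$. Each function $|\ell_1\circ\gamma|$ is monotone, hence bounded at one end. So each $\ell_1$ vanishes at $u$ or at $v$, and the complement property fails.

*Necessity.* Suppose that each $\ell_1$ vanishes at $u$ or at $v$. We may take $u,v$ independent: if they are proportional, replace $v$ by any vector independent of $u$. Choose $w$ outside their span and outside the kernels of all the $\ell_1$. Put
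$$V=\{xu+yv+zw\mid (x-1)\,y^2g^2=1\},\qquad g=(x-1)(1+y^2)z,\qquad f=g^2,$$
where $x,y,z$ are extended to linear forms on $\mathbb R^n$. The derivative of the equation with respect to $z$ does not vanish on $V$, so **R** holds. The real points are parametrized by $(y,g)\in(\mathbb R\setminus\{0\})^2$:
$$x=1+\frac1{y^2g^2},\qquad z=g^3\beta(y),\qquad\beta(y)=\frac{y^2}{1+y^2}.$$
Thus $f^\star=0$, the function $f$ has no critical point, and $y$ is a local parameter on each fibre. For $y\ne0$,
$$0<\beta\le\min(1,|y|),\qquad 0<|\beta'|\le\min(1,2|y|^{-3}).$$

Up to a non-zero factor, each $\ell_1$ restricts to $x+cz$, to $y+cz$ or to $z$, for some constant $c$. The derivatives of these functions with respect to $y$ are
$$-2g^{-2}y^{-3}+cg^3\beta',\qquad 1+cg^3\beta',\qquad g^3\beta'.$$
If $|g|<1$ and $|cg^3|<1$, the bounds on $\beta$ show that neither the functions nor their derivatives vanish. So $P^{\mathbf A}$ contains no point with $f$ small, and every matrix of the list is unsound.

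Finally, $2n-2$ or fewer forms split into two groups of at most $n-1$, and each group has a common non-zero root. Among $2n-1$ forms in general position, at most $2n-2$ vanish at $u$ or at $v$. Hence $\mathsf N(n,2)=2n-1$. □

### 3.2. Proof of Theorem 1.6

**Lemma 3.1.** Let $\lambda_1,\dots,\lambda_N$ be in general position on $\mathbb R^k$, $k\ge2$, and suppose that no chamber has $N$ facets. On every non-empty closed set $Y\subset\mathbb R^k$, some $\lambda_j$ has a zero or a local extremum.

*Proof.* Suppose that no $\lambda_j$ vanishes on $Y$, and let $\Delta$ be a chamber meeting $Y$. The forms vanishing at a non-zero point of $\overline\Delta$ are independent, so each of them defines a facet of $\Delta$. Hence some $\lambda_j$ has no zero on $\overline\Delta\setminus\{0\}$, and $|\lambda_j|\ge\delta\|x\|$ on $\overline\Delta$ for some $\delta>0$. The set $Y\cap\Delta=Y\cap\overline\Delta$ is closed, and it is open in $Y$. The minimum of $|\lambda_j|$ on it is the required local extremum. □

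**Lemma 3.2.** Let $\lambda_1,\dots,\lambda_N$ be in general position on $\mathbb R^n$, and suppose that some chamber has $N$ facets. There is a homogeneous polynomial $f$ of even degree that takes negative values and has the following property. Whenever $f(x)<0$, each $\lambda_j(x)$ is non-zero and each pair $d_xf,\lambda_j$ is independent.

*Proof.* We inscribe in the chamber a convex cone tangent to all its facets. Change signs so that the chamber is $\{\lambda_1>0,\dots,\lambda_N>0\}$, and put $\lambda=\sum_j\lambda_j$. Choose $v_0$ in the chamber and $v_j$ in the relative interior of the $j$-th facet, all normalized by $\lambda=1$. The forms $\omega_k=\lambda-\lambda_k$ satisfy
$$\omega_k(v_k)=1,\qquad 0\le\omega_k(v_j)<1\quad(0\le j\le N,\ j\ne k).$$

In the affine hyperplane $\{\omega\mid\omega(v_k)=1\}$, take a simplex with barycentre $\omega_k$ and vertices $\omega_{k1},\dots,\omega_{kn}$. These vertices form a basis of the dual space. Take the simplex so small that $|\omega_{kr}(v_j)|<1$ for all $j\neq k$. For even $q$, consider the square linear system in the unknowns $c_{kr}$:
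$$\sum_{k,r}c_{kr}\,\omega_{kr}(v_j)^{q-1}\,\omega_{kr}=\omega_j\qquad(1\le j\le N).\tag{5}$$
As $q\to\infty$, it tends to the invertible system $\sum_rc_{jr}\omega_{jr}=\omega_j$, whose solution is $c_{jr}=1/n$. So for large $q$ it has a positive solution, and $h=\sum c_{kr}\omega_{kr}^q$ satisfies $h(v_0)<1$.

The function $\|x\|_h=h(x)^{1/q}$ is a norm. Evaluating (5) at $v_j$ gives $\|v_j\|_h=1$. Then (5) says that the differential of the norm at $v_j$ is $\omega_j$. By convexity, $\omega_j\le\|\cdot\|_h$.

Put $f=h-\lambda^q$, so that $f(v_0)<0$. Let $f(x)<0$. Since $f$ is even, we may assume $\lambda(x)>\|x\|_h$. Then $\lambda_j(x)=\lambda(x)-\omega_j(x)>0$. By the triangle inequality,
$$d_xf(v_j)\le q\big(\|x\|_h^{q-1}-\lambda(x)^{q-1}\big)<0 .$$
Since $\lambda_j(v_j)=0$, the forms $d_xf$ and $\lambda_j$ are independent. □

*Proof of (a).* If no chamber has $N$ facets, apply Lemma 3.1 to each fibre, and then Lemma 2.2 with $i=1$. This shows that the family is reducing. Otherwise, Lemma 3.2 gives an unconstrained instance with $f^\star=-\infty$ for which all the infima in the definition are non-negative.

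*Proof of (b).* We use the classical duality between McMullen's problem and arrangements (see García-Colín et al., 2018). View the $\lambda_j$ as points in general position in a projective space of dimension $n-1$. An affine chart containing all of them is given by a vector $v$ with all $\lambda_j(v)\ne0$. In this chart the points are $\lambda_j/\lambda_j(v)$. By Farkas' lemma, they are the vertices of a polytope exactly when the chamber of $v$ has $N$ facets. By (a), a reducing family of size $N$ in general position therefore exists exactly when $N>\nu(n-1)$.

*Proof of (c).* Taking $d=2$ and using Section 3.1, a reducing family has the complement property. So $N\ge2n-1$. If $N=2n-1$, the family is in general position: otherwise $n$ forms would have a common non-zero root, and so would the other $n-1$. Then (b) contradicts the bound $\nu(n-1)\ge2n-1$ of (4). □

### 3.3. Proof of Theorem 1.5(a)

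By (3), it suffices to build lists such that every fibre $Y$ meets some $P^{\mathbf A}$.

*First list.* We replace the distance function of the critical point method by a piecewise linear one. Put $x_0=0$ and
$$\rho(x)=\sum_{j=0}^nx_j-(n+1)\min_{0\le j\le n}x_j\ \ge\ \|x\|_\infty .$$
Let $I\subset\{0,\dots,n\}$ have size $k$, with $1\le k\le d$. Let $L_I$ be the subspace on which all $x_j$, $j\in I$, are equal. It has codimension $k-1$. Fix $i\in I$ and put $\rho_I=\sum_jx_j-(n+1)x_i$. Since $k\le n$, this form is not zero on $L_I$. Choose a rational matrix $\mathbf A_I$ with $L_{k-1}=L_I$ and $\ell_k=\rho_I$. There are $\sum_{k=1}^d\binom{n+1}k$ such sets $I$.

Let $y$ minimize $\rho$ on $Y$, and let $I$ be the set of $j\in\{0,\dots,n\}$ for which $y_j$ is smallest. If $|I|\ge d$, then $y\in L_{I'}$ for any $I'\subset I$ of size $d$, so $y\in P_d^{\mathbf A_{I'}}$. If $|I|<d$, then $\rho=\rho_I$ near $y$ in $L_I$. So $y$ is a local minimizer of $\rho_I$ on $Y\cap L_I$, and Lemma 2.2 gives $y\in P^{\mathbf A_I}$.

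*Second list.* For every $k\ge2$, some family of at most $5k/2$ forms on $\mathbb R^k$ satisfies the hypothesis of Lemma 3.1. For $k=2$, take three pairwise independent forms. For $k\ge3$, use Theorem 1.6 and (4). The combinatorial type of an arrangement in general position is stable under small perturbations, so the forms can be taken rational.

Let $\ell_1$ range over such a family on $\mathbb R^n$. Given $\ell_1,\dots,\ell_{i-1}$ with $i<d$, let $\ell_i$ range over rational extensions of the members of such a family on $L_{i-1}$, one extension for each member. Complete each sequence $\ell_1,\dots,\ell_{d-1}$ to a basis. This gives at most $(5n/2)^{d-1}$ matrices.

Apply Lemma 3.1 successively to $Y$, $Y\cap L_1$, and so on. We reach either a local extremum of some $\ell_i$ on $Y\cap L_{i-1}$ or a point of $Y\cap L_{d-1}$. Lemma 2.2 concludes. □

### 3.4. Proof of Theorem 1.5(b)

We need a real solution of a Schubert problem. The next lemma is an instance of the lower bounds for doubled Schubert problems of Fehér and Matszangosz (2022). We include a short proof.

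**Lemma 3.3.** Let $r,r'\ge1$ and $n\ge2r+2r'$. Let $K_1,\dots,K_N\subset\mathbb R^n$ be subspaces of codimension $2r$, with $N\le rr'$. There is a subspace $E$ of dimension $2r$ such that $\dim(E\cap K_j)\ge2$ for all $j$.

*Proof.* Put $k=2r$. Let $G$ be the Grassmannian of $k$-planes in $\mathbb R^n$, and let $p_1\in H^4(G;\mathbb Q)$ be the first Pontryagin class of its tautological bundle.

For $n=2r+2r'$, the ring $H^*(G;\mathbb Q)$ is isomorphic to the rational cohomology ring of the Grassmannian of $r$-planes in $\mathbb C^{r+r'}$, with Pontryagin classes corresponding to Chern classes (Borel, 1953; Fehér and Matszangosz, 2022). The latter Grassmannian is projective of dimension $rr'$, and $-c_1$ is its hyperplane class. So $p_1^{rr'}\ne0$. By naturality, the same holds for larger $n$.

For $K$ of codimension $k$, we claim that $p_1$ restricts to zero on the open set
$$U_K=\{E\in G\mid\dim(E\cap K)\le1\}.$$
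Replace $\mathbb R^n,E,K$ by $\mathbb R^n\oplus\mathbb R^4\oplus\mathbb R^4$, $E\oplus\mathbb R^4\oplus0$ and $K\oplus0\oplus\mathbb R^4$. This preserves $E\cap K$ and $p_1$, so we may assume $k\ge5$ and $n-k\ge5$.

The set $U_K$ is the disjoint union of the affine space $U^0=\{E\cap K=0\}$ and the smooth hypersurface $Z=\{\dim(E\cap K)=1\}$, which is closed in $U_K$. The map $E\mapsto(E\cap K,E+K)$ makes $Z$ an affine bundle over $\mathbb{RP}^{n-k-1}\times\mathbb{RP}^{k-1}$. So $Z$ has a finite cover homotopy equivalent to $S^{n-k-1}\times S^{k-1}$, and its third cohomology group with any rational local coefficients vanishes. The Thom isomorphism gives $H^4(U_K,U^0;\mathbb Q)=0$. Hence $H^4(U_K;\mathbb Q)=0$, which proves the claim.

If the sets $U_{K_j}$ covered $G$, the relative cup product would give $p_1^N=0$. This is impossible for $N\le rr'$. □

Now put $r'=\lfloor n/2\rfloor-r$. We may assume $r'\ge1$. Take a list of $N\le rr'$ matrices, let $K_j$ be the subspace $L_{2r}$ of the $j$-th matrix, and let $E$ be given by Lemma 3.3.

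For the $j$-th matrix, let $i_j\le2r$ be the least index such that $\ell_1,\dots,\ell_{i_j}$ are dependent on $E$. Let $\lambda_j$ be their non-zero combination vanishing on $E$, which is unique up to a factor. Choose $c\in\mathbb R^n$ with all $\lambda_j(c)\neq0$. Since $2r<d$, there is a linear subspace $V_{\mathbb R}$ of dimension $d$ containing $E$ and $c$. The forms $\ell_1,\dots,\ell_{i_j}$ are independent on it.

Choose linear forms $\xi,\eta$ that are independent on every $E\cap K_j$, and put
$$f=(\xi\eta-1)^2+\eta^2+\operatorname{dist}(x,\,c+E)^2 .$$
The map $(\xi,\eta)$ sends $c+E$ onto $\mathbb R^2$, so $f^\star=0$. Let $\mathbf A$ be the $j$-th matrix and let $x\in P_i^{\mathbf A}$.

- If $i\le i_j$, then $d_xf$ is a combination of $\ell_1,\dots,\ell_i$ on $V_{\mathbb R}$, so it vanishes on $E\cap K_j$. The distance term is invariant under $E$. Hence $(\xi(x),\eta(x))$ is a critical point of $(\xi\eta-1)^2+\eta^2$. The only one is the origin, so $f(x)\ge1$.
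- If $i>i_j$, then $\lambda_j(x)=0$, while $\lambda_j=\lambda_j(c)$ on $c+E$. So $f(x)\ge\lambda_j(c)^2/\|\lambda_j\|^2$.

Thus $\mu(\mathbf A)>0$ for every matrix of the list, and the list is not universal. For $d=n\ge4$, take $r=\lfloor n/4\rfloor$. For $n<4$, the bound on $\mathsf N(n,n)$ is trivial. □

## 4. Computational aspects

### 4.1. Proof of Proposition 1.7

(a) Let $\mathcal S=\{\alpha,\beta\}$, and take
$$V=\{x_{d+1}=\dots=x_n=0\},\qquad f=(x_{d-1}+\alpha x_d)(x_{d-1}+\beta x_d).$$
For every $\mathbf A\in\mathcal U_{\mathcal S}$, the restriction of $\ell_{d-1}$ to $V$ is one of the two factors. So $f=0$ on $P_d^{\mathbf A}$. At a point of $P_i^{\mathbf A}$ with $i<d$, triangularity forces $d_xf$ to be a multiple of $\ell_{d-1}$ on $V$. By the product rule, $\ell_{d-1}(x)=0$. Hence $\mu(\mathbf A)=0$, whereas $f^\star=-\infty$.

(b) Let $\alpha=\min\mathcal S$, and put $v_k=e_{k+1}-\alpha e_1$ for $1\le k\le d$, where $(e_j)$ is the standard basis. Choose $w_1,\dots,w_d$ so that these $2d$ vectors are independent. Put
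$$V=\Big\{\sum_k(y_kv_k+y_k'w_k)\ \Big|\ y_k^3\,y_k'^2=1\text{ for all }k\Big\},\qquad z_k=y_ky'_k,\qquad f=\sum_kz_k^2 .$$
This smooth variety is parametrized by $y_k=z_k^{-2}$, $y_k'=z_k^3$ with $z_k\ne0$, and $f^\star=0$. On it,
$$\ell_1=\sum_k\big(c_kz_k^{-2}+c_k'z_k^3\big),\qquad c_k=u_{1,k+1}-\alpha\ge0,\quad c_k'=\ell_1(w_k).$$

Suppose that some, but not all, of the $c_k$ vanish. Then $\ell_1\to+\infty$ as $f\to0$. Moreover, $df$ and $d\ell_1$ are dependent only where the numbers $-2c_kz_k^{-4}+3c_k'z_k$ are all equal. As $f\to0$, these numbers tend to $0$ when $c_k=0$ and to $-\infty$ otherwise. So $\mu(\mathbf A)>0$.

The proportion of sound matrices is therefore at most
$$(1-1/s)^d+s^{-d}\le(1-1/s)^{d-1}\le e^{-(d-1)/s}.$$
For $\varepsilon\le1/2$ we have $1-\varepsilon\ge e^{-2\varepsilon}$, which gives the last claim. □

### 4.2. Proofs of Corollary 1.8 and Proposition 1.9

*Proof of Corollary 1.8.* We have $(f^{\mathbf G})^{\mathbf A}=f^{\mathbf{GA}}$. So (a) is the universality of $\mathcal A$, applied to $(\mathbf F^{\mathbf G},f^{\mathbf G})$. For (b), take $\mathbf G\in\bigcap_{\mathbf A\in\mathcal A}\mathscr O\mathbf A^{-1}$ and use (2). □

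*Proof of Proposition 1.9.* The surface $Z=\{tx^2=1+y^2\}\subset\mathbb C^3$ is smooth. On its real points, $t$ is positive with infimum $0$. Suppose that
$$t-a=\sum_jg_j^2+(B-t)\sum_jh_j^2\quad\text{in }\mathbb R[Z],\qquad B>0.\tag{6}$$
For fixed $t\in(0,B)$, each $g_j$ and $h_j$ is then bounded on the real hyperbola $tx^2=1+y^2$. Write it as $\varphi(t,x)+y\,\psi(t,x)$. Using both signs of $y$ and letting $x\to\infty$, we see that $\psi(t,\cdot)=0$ and that $\varphi(t,\cdot)$ is constant. This holds for an interval of values of $t$, so all $g_j,h_j$ lie in $\mathbb R[t]$. Then (6) is an identity in $\mathbb R[t]$, and it fails for $t<\min(a,0)$. So (6) is impossible.

For each $\mathbf A\in\mathcal A$, embed $Z$ by a real affine map into a hyperplane on which $\ell_1$ is constant. Since $n\ge5$, generic real translations make these complex surfaces pairwise disjoint. Let $V$ be their union, and let $\mathbf F$ generate its ideal. By the Chinese remainder theorem, some real polynomial $f$ restricts to $t$ on each copy.

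On the copy attached to $\mathbf A$, the form $\ell_1$ vanishes on all tangent spaces. By the rank computation of Lemma 2.1, this whole copy satisfies the equations $\mathsf M_1^{\mathbf A}$ in the new coordinates. The identity (1) for $i=1$ would therefore restrict to (6). □

### 4.3. Examples

**Example 4.1.** Let $V=\mathbb C^3$ and $f=(X_1-1)^2+(X_2X_3-1)^2+X_3^2$. Since $f(1,1/t,t)=t^2$, we have $f^\star=0$. Take $\mathbf A$ to be the identity. Then $\langle\mathsf M_0\rangle\supset\langle\mathsf M_1\rangle=\langle X_2,X_3\rangle$, and both $\mathsf M_2$ and $\mathsf M_3$ contain $X_1$. The identities
$$f-1=(X_1-1)^2\mod\langle X_2,X_3\rangle,\qquad f-1=(X_2X_3-1)^2+X_3^2\mod\langle X_1\rangle$$
certify the false bound $f^\star\ge1$, for every $B$.

Changing one coefficient from $0$ to $1$ restores soundness. For $\ell_1=x_1+x_2$, the set $P_1^{\mathbf A}$ contains the curve
$$x_1=1-\frac t{(1+t^2)^2},\qquad x_2=t,\qquad x_3=\frac t{1+t^2},$$
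along which $f\to0$ as $t\to\infty$.

**Example 4.2.** A common substitute for a generic linear form is $x_1+cx_2+\dots+c^{n-1}x_n$. Let $n\ge3$, and take $\ell_1$ of this shape. By Theorem 1.5(c), any $2n-1$ distinct values of $c$ give a universal list for surfaces.

For unconstrained problems, no finite set of values does. Points on the moment curve are in general and convex position. So, after enlarging the set to at least $n$ values, Lemma 3.2 gives a polynomial, unbounded below, for which all these matrices are unsound. For that same polynomial, Theorem 1.3 provides a sound matrix in $\mathcal U_{\{-1,0,1\}}$.
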